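# How the Optimal Transient Cost of Augmented Distributed Optimization Algorithms Is Shared Among Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented primal-dual algorithms minimize a network-wide cost functional that is a sum of local terms. In applications each term is paid by a different device, so we ask how much of the optimal cost can fall on one agent. If each of $N$ agents starts with at most unit energy, the total cost is at most $N$. We show that on well-connected networks the worst-case primal cost of one agent is $N^{1-\sin\varphi+o(1)}$, where $\varphi$ is the phase margin of a scalar transfer function. This holds for heterogeneous nonlinear strongly convex objectives and any number of auxiliary states. Under a phase condition satisfied by every proportional-integral algorithm, it also holds for the non-smooth dynamics generated by convex inequality constraints. The part of the cost attached to those constraints behaves differently: for every tuning, a fixed fraction of the total can eventually fall on one agent.

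## 1 Introduction

Primal-dual algorithms let a network solve an optimization problem through local updates. Their variables often drive physical processes, and they are commonly augmented to damp oscillations. Yamashita et al. [2] described a broad class of augmentations built from auxiliary states and feed-forward terms. It contains the proportional-integral (PI) algorithm [3,4].

Hallinan and Lestas [1] showed that these algorithms solve an optimal control problem. Their cost functional separates into node and edge terms, and its optimal value is the initial stored energy. This bounds the average cost per agent independently of the network size $N$. For an individual agent it gives only a bound of order $N$. Moreover, the optimal value does not depend on the feed-forward gain or on the poles of the auxiliary states, so it does not show what these parameters achieve.

We ask how the optimal cost is shared, and find that these parameters decide the answer. The balance in [1] compares local costs with local initial energies in the $\ell^1$ norm. We prove that the comparison for the primal costs extends to $\ell^r$ when $r(1-\sin\varphi)<1$, and fails when $r(1-\sin\varphi)>1$. Identical quadratic objectives already cause the failure. The main point is therefore that heterogeneity and nonlinearity do not worsen the exponent, and, under the phase condition, neither do projections.

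The effect of network size on performance has been studied for lattices [5] and strings [6,7], and sufficient conditions for size-independent bounds are known [8]. Our exponent is related to the sharp sector angle $\arcsin|1-2/p|$ of symmetric Markov generators on $L^p$ [9,10]. Our lower bound uses the dependence of $L^p$ spectra on $p$ under exponential volume growth, as in [11]. The results in [9–11] are linear. We reach the nonlinear setting by combining a sector inequality with multipliers of Brockett–Willems and Zames–Falb type [12,13], and with a multiplier inequality for the projected dual dynamics. To our knowledge, no sharp agent-level cost bound was previously available for these nonlinear algorithms.

Section 2 describes the algorithms and their costs. Section 3 states the main results, Section 4 treats the constraint cost, and Section 5 concludes. Proofs are in the appendices.

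#### Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $\ell^r$ norm over agents, and $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$. A signal and its Laplace transform share a symbol. The projection $[y]^+_\tau$ equals $0$ if $\tau=0$ and $y<0$, and equals $y$ otherwise. Positive constants $c,C$ may change from line to line.

## 2 Augmented Distributed Optimization

### 2.1 Static Optimization Problem

Consider a connected simple graph with $N\ge2$ nodes, oriented incidence matrix $\mathcal A$ and maximum degree $\Delta$. Let $\gamma$ be the smallest nonzero eigenvalue of $\mathcal L=\mathcal A\mathcal A^T$. The agents solve

$$\min_{\theta_i\in\mathbb R^n}\ \sum_iF_i(\theta_i)\quad\text{s.t.}\quad G_i(\theta_i)\le0,\quad \mathcal A^T\theta=0,$$

where graph matrices act coordinatewise. Each $F_i$ is $m$-strongly convex, with $m>0$, and has an $\ell$-Lipschitz gradient. Each $G_i:\mathbb R^n\to\mathbb R$ is convex with locally Lipschitz gradient. We assume that a saddle point of the Lagrangian exists and fix one, $(\theta^*,\lambda^*,\mu^*)$.

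### 2.2 Augmented Algorithm

Put $e=\mathcal A^T\theta$, $\psi=\mathcal A\mu$, $\eta_i=\lambda_i\nabla G_i(\theta_i)$ and $\phi_i=-\nabla F_i(\theta_i)-\eta_i-\psi_i$. At nodes $i$ and edges $j$, the dynamics are

$$\begin{aligned}
\dot\xi_{ik}&=b_k\phi_i-a_k\xi_{ik},&\theta_i&=\textstyle\sum_k\xi_{ik},\\
\dot\tau_{ik}&=[\hat b_kG_i(\theta_i)-\hat a_k\tau_{ik}]^+_{\tau_{ik}},&\lambda_i&=\textstyle\sum_k\tau_{ik},\\
\dot\zeta_{jk}&=\check b_ke_j-\check a_k\zeta_{jk},&\mu_j&=\textstyle\sum_k\zeta_{jk}+\check d\,e_j .
\end{aligned}\tag{1}$$

Each line has its own finite number of states. We require $b_k>0$ and $0=a_1<a_2<\cdots$, and likewise in the other two lines. Also $\check d\ge0$ and $\tau_{ik}(0)\ge0$.

These are the algorithms of [1,2] with common parameters and edge feed-forward. They have global Carathéodory solutions [2]. When there are no inequality constraints, the second line is omitted and $\eta=0$.

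### 2.3 Local Costs

Let $x_i=\theta_i-\theta^*$, and let a tilde denote deviation from equilibrium. At equilibrium the states with $k=1$ equal $\theta^*,\lambda_i^*,\mu_j^*$, and the others vanish. The storage functions are

$$V_i=\sum_k\frac{|\tilde\xi_{ik}|^2}{2b_k},\qquad \hat V_i=\sum_k\frac{\tilde\tau_{ik}^2}{2\hat b_k},\qquad \check V_j=\sum_k\frac{|\tilde\zeta_{jk}|^2}{2\check b_k}.$$

Along (1), the state and control costs of [1] combine into the running costs

$$\begin{aligned}
L_i&=x_i^T\big(\nabla F_i(\theta_i)-\nabla F_i(\theta^*)\big)+\textstyle\sum_k\frac{a_k}{b_k}|\xi_{ik}|^2,\\
\hat L_i&=x_i^T\tilde\eta_i-\tfrac{d}{dt}\hat V_i,\\
\check L_j&=\check d\,|e_j|^2+\textstyle\sum_k\frac{\check a_k}{\check b_k}|\zeta_{jk}|^2 .
\end{aligned}$$

Strong convexity gives $L_i\ge m|x_i|^2$, and it is shown in [1, Section 3.3] that

$$\hat L_i\ge-G_i(\theta^*)\lambda_i\ge0.\tag{2}$$

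Denote the integrals over $[0,T]$ by $J_i(T)$, $\hat J_i(T)$ and $\check J_j(T)$. We call them the *primal*, *constraint* and *edge* costs. Differentiating the storage functions gives

$$L_i+\hat L_i=-\tfrac d{dt}(V_i+\hat V_i)-x_i^T\tilde\psi_i,\qquad \check L_j=-\tfrac d{dt}\check V_j+e_j^T\tilde\mu_j.\tag{3}$$

Define the initial energy of agent $i$ by

$$E_i=V_i(0)+\hat V_i(0)+\tfrac12\sum_{j\text{ incident to }i}\check V_j(0).$$

The last terms in (3) cancel when summed over the network. Hence trajectories are bounded and

$$\sum_i\big(J_i(T)+\hat J_i(T)\big)+\sum_j\check J_j(T)\le\|E\|_1.\tag{4}$$

Equality holds at $T=\infty$ if the trajectory converges to the chosen saddle point. This is the optimal value found in [1].

## 3 Sharing of the Optimal Cost

### 3.1 Phase Margin Formulation

Define

$$M(s)=\sum_k\frac{b_k}{s+a_k},\qquad \check M(s)=\check d+\sum_k\frac{\check b_k}{s+\check a_k},\qquad Y=m+\frac1M,\qquad \Lambda=\frac{\check M}{Y}.$$

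For $F_i(\theta)=\frac m2|\theta|^2$ and no constraints, the modes of (1) are feedback loops around $\Lambda$, with the Laplacian eigenvalues as gains.

For $\omega>0$, the phase lag

$$\vartheta(\omega)=\arg Y(\mathrm i\omega)-\arg\check M(\mathrm i\omega)$$

lies in $(0,\pi)$. It tends to $\pi/2$ as $\omega\to0$. As $\omega\to\infty$, it tends to $\pi/2$ if $\check d>0$ and to $\pi$ if $\check d=0$. The *phase margin*, taken over all gains, is

$$\varphi=\pi-\sup_{\omega>0}\vartheta(\omega)\in[0,\pi/2].$$

Thus $\varphi>0$ exactly when $\check d>0$. For problems with inequality constraints we use the following condition, discussed in Section 3.3.

**Condition P.** Either $\varphi=\pi/2$, or $\vartheta(\omega)\ge\varphi$ for all $\omega>0$.

The main result is proved in Appendix A.

**Proposition 1.** *Suppose that there are no inequality constraints, or that Condition P holds. Let $1\le r<\infty$ satisfy $r(1-\sin\varphi)<1$. Then, for every graph, every initial state and every $T\in(0,\infty]$,*

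$$\|J(T)\|_r\le C\big(1+\min\{T,1/\gamma\}\big)\|E\|_r.\tag{5}$$

*The constant depends only on $r,m,\ell,M$ and $\check M$.*

In particular, $C$ is independent of $N$, $n$, the degrees, the functions $G_i$ and the parameters $\hat a_k,\hat b_k$. The converse is proved in Appendix C.

**Proposition 2.** *Let $0<\beta<1-\sin\varphi$, take $F_i(\theta)=\frac m2|\theta|^2$, and omit the inequality constraints. There is a sequence of graphs, with sizes tending to infinity with bounded successive ratios, for which $\Delta\le C$ and $\gamma\ge c$. Each has an initial state with $\max_iE_i\le1$ and an agent $o$ such that*

$$E_o=0,\qquad J_o(C\log N)\ge N^\beta.$$

*The constants depend on $\beta$ but not on $N$. Consequently, (5) fails whenever $r(1-\sin\varphi)>1$.*

Since $\max_iE_i\le1$ implies $\|E\|_r\le N^{1/r}$, these results determine the cost of the worst-placed agent.

**Corollary 3.** *Under the first hypothesis of Proposition 1, let $W(N)$ be the supremum of $\max_iJ_i(\infty)$ over all problems on graphs with at most $N$ agents and $\gamma\ge1/\log N$, and all initial states with $\max_iE_i\le1$. Then*

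$$W(N)=N^{1-\sin\varphi+o(1)}.$$

*The same holds over all connected graphs if the horizon is $T=(\log N)^2$.*

For $\varphi=0$ the upper bound is (4). For $\varphi=\pi/2$ the lower bound follows from any fixed example with positive cost.

**Remark 1.** If edge $j$ joins $p$ and $q$, then $\check J_j\le C(\check V_j(0)+J_p+J_q)$, because its auxiliary states are stable filters driven by $e_j$. Edge costs therefore obey the same worst-case upper bound.

### 3.2 Intuition

The proof of (4) gives every agent the same weight, so the power exchanged across edges cancels. To detect concentration, we weight each agent by a power of the $L^2$ norm of its entire error trajectory. These weights are constant in time, so they preserve the integral inequalities satisfied by the local nonlinearities.

The exchanged power no longer cancels. We restore its sign with a multiplier that brings the phase of each edge within an angle $\delta$ of zero. The nodes can absorb this rotation if $\delta>\pi/2-\varphi$. The edges tolerate the unequal weights if $\cos\delta>1-1/r$. Both are possible exactly when $r(1-\sin\varphi)<1$.

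For the converse, an oscillation starts at the wide end of an exponentially narrowing network. With a suitable rate of narrowing, it concentrates faster than it is damped.

### 3.3 Discussion

For the PI algorithm, $M=b_1/s$ and $\check M=\check d+\check b_1/s$. Put $\kappa=mb_1\check d/\check b_1$ and $t=\omega/(mb_1)$. Then

$$\vartheta=\pi/2+\arctan t-\arctan\kappa t,$$

so Condition P always holds. For $0<\kappa<1$ the maximum occurs at $t=\kappa^{-1/2}$. The exponent is therefore

$$1-\sin\varphi=\begin{cases}\dfrac{(1-\sqrt\kappa)^2}{1+\kappa},&0\le\kappa<1,\\[2mm]0,&\kappa\ge1.\end{cases}$$

Raising the feed-forward gain from zero to $\check b_1/(mb_1)$ leaves the optimal total cost unchanged. It reduces the largest primal cost from $N^{1-o(1)}$ to $N^{o(1)}$.

Auxiliary states alone cannot do this. If $\check d=0$, the exponent is $1$ however many are used. The degree bound in Proposition 2 depends on $\beta$, so they may still help at a prescribed small degree.

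For general parameters,

$$\tan\arg Y\le\frac{\omega}{mb_1},\qquad \tan(-\arg\check M)\le\frac{\sum_k\check b_k}{\check d\,\omega}.$$

Hence the graph-independent tuning rule

$$\check d\ge\frac{\sum_k\check b_k}{mb_1}$$

gives $\varphi=\pi/2$. It ensures both Condition P and exponent zero.

For fixed $M,\check M$, Condition P also holds for all sufficiently small $m$. Indeed, $\inf\vartheta$ is positive and does not decrease as $m$ decreases, whereas $\vartheta(\sqrt m)\to\pi$ and so $\varphi\to0$.

## 4 Further Results

We now consider the constraint cost. Both results are proved in Appendix D.

### 4.1 Constraint Cost on a Finite Horizon

**Proposition 4.** *Under the hypotheses of Proposition 1, for every agent $i$ and every finite $T$,*

$$J_i(T)+\hat J_i(T)+V_i(T)+\hat V_i(T)\le C\Delta(1+T)^2\|E\|_r.$$

When $\Delta$ and $T$ are $N^{o(1)}$, the exponent $1-\sin\varphi$ thus also bounds each agent's entire cost and its squared overshoot.

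### 4.2 Constraint Cost on an Infinite Horizon

The dependence on $T$ in Proposition 4 cannot be removed, even when $\varphi=\pi/2$.

**Proposition 5.** *Fix any graph, any parameters in (1) and any agent $o$. There is a scalar problem with $F_i(\theta)=\frac m2\theta^2$ and affine constraints satisfying Slater's condition, and an initial state with $E_o=0$ and $E_i=1$ for $i\ne o$, such that*

$$\hat J_o(\infty)\ge\frac{N-1}{2+3\hat b_1/(\gamma\check b_1)}.$$

The total cost here is at most $N-1$. In the example, many weak constraint forces are balanced by one nearly active constraint. Its multiplier becomes large and then decays slowly, and by (2) its owner pays throughout the decay.

## 5 Conclusion

The phase margin determines how unevenly the primal part of the optimal cost can be shared. For PI algorithms the exponent is explicit, also in the presence of convex inequality constraints, and it vanishes at a finite feed-forward gain. No tuning prevents eventual concentration of the constraint cost.

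We have not settled the endpoint $r(1-\sin\varphi)=1$, or whether Condition P and the factor $\min\{T,1/\gamma\}$ in (5) are necessary.

## Appendix A. Proof of Proposition 1

### A.1 Preliminary Definitions and Results

The case $r=1$ follows from (4), so let $r>1$. Then $\varphi>0$ and $\check d>0$. Choose $\delta$ with

$$\pi/2-\varphi<\delta<\pi/2,\qquad\cos\delta>1-1/r.$$

Put $H_a(s)=s/(s+a)$ for $a>0$, and $H_0=1$. A *Foster sum* is a nonempty finite combination of functions $H_a$, $a>0$, with positive coefficients. Filters start from rest. Finally, set

$$f_i=\nabla F_i(\theta_i)-\nabla F_i(\theta^*)-mx_i.$$

We use three lemmas, proved in Appendix B.

**Lemma 6.** *There are a Foster sum $\Pi$ and a function $Z$ such that:*

*(a) $Z$ is holomorphic and nonzero on $\mathbb C_+\cup\{\infty\}$, and is an integral of the functions $H_b$, $b\ge0$, against a finite positive measure;*

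*(b) $c\le|\Pi\check M|\le C$ and $|\arg(\Pi\check M/Z)|\le\delta$ on $\mathbb C_+$;*

*(c) $\operatorname{Re}(\Pi Y/Z)\ge c(\operatorname{Re}s+|H_1|^2)$ on $\mathbb C_+$.*

*Under Condition P one can take $Z=1$.*

**Lemma 7.** *For $a>0$, $b\ge0$ and $T\ge0$,*

$$\int_0^T(H_af_i)^TH_bx_i\,dt\ge0,\qquad\int_0^T(H_a\tilde\eta_i)^Tx_i\,dt\ge-\hat V_i(0).$$

**Lemma 8.** *Let $S$ be a skew-adjoint operator on a real Hilbert space, with $\|S\|\le\tan\delta$. For all $u,v,z$,*

$$\big((I+S)(u-v+z),\,|u|^{2r-2}u-|v|^{2r-2}v\big)\ge c\big(|u|^r-|v|^r\big)^2-C\big(|u|^{2r-2}+|v|^{2r-2}\big)|z|^2,$$

*where $c,C$ depend only on $r$ and $\delta$.*

The first inequality in Lemma 7 is a finite-horizon form of a classical multiplier inequality [12,13]. Products of causal and anticausal factors of this kind also occur in [14]. Lemma 8 is a Hilbert-space form, with a forcing term, of the two-point inequality behind [9].

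### A.2 Proof

Fix $0<\sigma\le1$ and set

$$\langle u,v\rangle=\int_{\mathbb R}e^{-2\sigma t}u^Tv\,dt,$$

with norm $\|\cdot\|$. Error signals are extended by zero to $t<0$. They are bounded, so Parseval's identity applies on $\operatorname{Re}s=\sigma$. No constant below depends on $\sigma$.

**Step 1: The network equation.** Define

$$x_i^0=\frac1{1+mM}\sum_k\frac{\tilde\xi_{ik}(0)}{s+a_k},\qquad e_j^0=\frac1{\check M}\sum_k\frac{\tilde\zeta_{jk}(0)}{s+\check a_k},\qquad y_i=x_i-x_i^0.$$

The coefficient of each initial value is strictly proper and has no pole in $\mathbb C_+$. Thus $\|x_i^0\|^2\le CV_i(0)$ and $\|e_j^0\|^2\le C\check V_j(0)$. Transforming (1) gives $\tilde\mu_j=\check M(e_j+e_j^0)$ and

$$Yy_i+f_i+\tilde\eta_i+\sum_j\mathcal A_{ij}\check M(e_j+e_j^0)=0.\tag{6}$$

We multiply (6) by $\Pi$ and pair it with $Zx_i$. The equation shows that $\Pi Yy_i$ has finite norm and is supported on $t\ge0$.

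**Step 2: The node terms.** Lemma 6(a,c) gives

$$\langle\Pi Yy_i,Zy_i\rangle\ge c\big(\sigma\|y_i\|^2+\|H_1y_i\|^2\big).$$

To estimate the pairing with $Zx_i^0$, put $v=Z(\infty)x_i(0)$. The function $v/(2-s)$ is the transform of a signal supported on $t<0$, so it is orthogonal to $\Pi Yy_i$. It also cancels the leading term of $Zx_i^0$ at infinity:

$$\Big|Zx_i^0+\frac v{2-s}\Big|\le\frac{C\sqrt{E_i}}{(1+|s|)^2}\qquad(\operatorname{Re}s=\sigma).$$

Since $|\Pi Y|\le C|s|$, Cauchy–Schwarz yields

$$|\langle\Pi Yy_i,Zx_i^0\rangle|\le C\sqrt{E_i}\,\|H_1y_i\|.$$

Young's inequality and the bound on $\|x_i^0\|$ now give

$$\langle\Pi Yy_i,Zx_i\rangle\ge c\sigma\|x_i\|^2-CE_i.$$

Next, integrate Lemma 7 against $2\sigma e^{-2\sigma T}dT$ and use the representations of $\Pi$ and $Z$. This gives $\langle\Pi f_i,Zx_i\rangle\ge0$. It also gives $\langle\Pi\tilde\eta_i,Zx_i\rangle\ge-CE_i$, because either $\tilde\eta_i=0$ or $Z=1$. With $B(u,v)=\langle\Pi\check Mu,Zv\rangle$, we obtain

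$$c\sigma\|x_i\|^2+\sum_j\mathcal A_{ij}B(e_j+e_j^0,x_i)\le CE_i.\tag{7}$$

**Step 3: The edge terms.** The form $B$ has symbol $\Omega=\Pi\check M\overline Z$. Let $(\cdot,\cdot)_*$ be the form with symbol $\operatorname{Re}\Omega$. By Lemma 6(a,b), it is an inner product uniformly equivalent to $\langle\cdot,\cdot\rangle$. Moreover,

$$B(u,v)=((I+S)u,v)_*,$$

where $S$ has symbol $\mathrm i\tan\arg\Omega$. This operator preserves real signals, is skew-adjoint, and has norm at most $\tan\delta$.

Put $X_i=(x_i,x_i)_*$. Multiply (7) by $X_i^{r-1}$ and sum over $i$. An edge with $e_j=x_p-x_q$ contributes

$$B\big(x_p-x_q+e_j^0,\ X_p^{r-1}x_p-X_q^{r-1}x_q\big).$$

Apply Lemma 8 to each edge. By the definition of $E_i$, the error terms sum to at most $C\sum_iX_i^{r-1}E_i$. Hölder's inequality then gives

$$\sigma\|X\|_r^r+\sum_{\text{edges }pq}\big(X_p^{r/2}-X_q^{r/2}\big)^2\le C\|X\|_r^{r-1}\|E\|_r.\tag{8}$$

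In particular,

$$\|X\|_r\le C\sigma^{-1}\|E\|_r.\tag{9}$$

**Step 4: The spectral gap.** Let $t_0=2\|X\|_1/N$ and $h_i=\max\{X_i^{r/2}-t_0^{r/2},0\}$. At most half of the $h_i$ are nonzero, so $(\sum_ih_i)^2/N\le\frac12\sum_ih_i^2$. Hence

$$\frac\gamma2\sum_ih_i^2\le h^T\mathcal Lh\le\sum_{\text{edges }pq}\big(X_p^{r/2}-X_q^{r/2}\big)^2.$$

By (4), $\|X\|_1\le C\|E\|_1$, so $Nt_0^r\le C\|E\|_r^r$. Using $X_i^r\le2h_i^2+2t_0^r$ and (8), we find

$$\|X\|_r^r\le C\|E\|_r^r+C\gamma^{-1}\|X\|_r^{r-1}\|E\|_r.$$

It follows that

$$\|X\|_r\le C(1+1/\gamma)\|E\|_r.\tag{10}$$

**Step 5: The cost.** For $k\ge2$,

$$\xi_{ik}=\frac{\xi_{ik}(0)}{s+a_k}+\frac{b_k}{(s+a_k)M}\Big(x_i-\sum_l\frac{\tilde\xi_{il}(0)}{s+a_l}\Big).$$

The factor before the parentheses is proper and stable, and vanishes at $s=0$. Thus $\|\xi_{ik}\|^2\le C(X_i+E_i)$. Together with the Lipschitz bound on $\nabla F_i$, this gives

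$$\int_0^\infty e^{-2\sigma t}L_i\,dt\le C(X_i+E_i).$$

Taking $\sigma=1/(1+T)$ in (9), and letting $\sigma\downarrow0$ in (10), proves (5). ∎

## Appendix B. Proof of Lemmas 6–8

### B.1 Proof of Lemma 6

We first recall Foster's partial fraction argument. Let

$$R=d+\sum_k\frac{\beta_k}{s+p_k},\qquad d\ge0,\quad\beta_k>0,\quad0=p_1<p_2<\cdots.$$

On the real axis $R$ decreases between its poles, so its zeros $-z_k$ are simple and negative. Consequently

$$\frac1{sR}=d'+\sum_k\frac{\beta_k'}{s+z_k},\qquad\beta_k'>0,$$

where $d'=0$ if $d>0$ and $d'>0$ if $d=0$. Applied to $\check M$, this shows that $1/\check M$ is a Foster sum. Applied to $M$ and then to $(Y-\epsilon)/s$, it shows that

$$\Pi_\epsilon=\frac{s}{Y-\epsilon}$$

is a Foster sum for $0<\epsilon<m$.

For any Foster sum $\Pi$, the product $\Pi\check M$ has no zeros or poles in $\mathbb C_+\cup\{\infty\}$. This gives the modulus bounds in (b). If (a) holds, then $\Pi Y/Z-c_0s$ is holomorphic on the same set for some $c_0>0$. Also $\operatorname{Re}H_1\ge|H_1|^2$ on $\mathbb C_+$, with equality on the imaginary axis. By the maximum principle and conjugate symmetry, it suffices to check the remaining inequalities at $s=\mathrm i\omega$, $\omega>0$.

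*The case $\vartheta\ge\varphi$.* Here $|\arg(s\Lambda)|\le\pi/2-\varphi$. Take $Z=1$ and $\Pi=\Pi_\epsilon$. Then

$$\Pi\check M=s\Lambda\,\frac{Y}{Y-\epsilon},\qquad\Pi Y=s+\epsilon\Pi_\epsilon.$$

Since $|Y|\ge m$, the first identity gives (b) for small $\epsilon$. The second gives (c), because a Foster sum has real part at least $c|H_1|^2$.

*The case $\varphi=\pi/2$.* Here $\operatorname{Re}(Y/\check M)\ge0$. Take $Z=1$ and $\Pi=1/\check M+\epsilon\Pi_{m/2}$. Then $\Pi\check M=1+O(\epsilon)$ uniformly, and (c) follows as above.

*The general case.* Take $\Pi=1/\check M$ and

$$Z=w^\alpha,\qquad w=\frac{s+\epsilon}{1+\epsilon s},\qquad\alpha=\frac{2\delta}\pi,\qquad0<\epsilon<1.$$

Property (a) follows from

$$w^\alpha=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{w}{w+t}\,t^{\alpha-1}dt,\qquad\frac w{w+t}=\frac{(\epsilon/b)H_0+(1-\epsilon/b)H_b}{1+\epsilon t},$$

where $b=(\epsilon+t)/(1+\epsilon t)\ge\epsilon$. With $\nu=\omega/(1+\omega^2)$, we have

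$$\arg Z=\alpha\arctan\big((\epsilon^{-1}-\epsilon)\nu\big)\in[0,\delta),$$

which proves (b).

The rational function $s\Lambda$ is finite and nonzero on the imaginary axis, and positive at $0$ and $\infty$. Hence, for some $C_0>0$,

$$|1/\Lambda|\ge c\omega,\qquad\vartheta-\pi/2\le\min\{C_0\nu,\ \pi/2-\varphi\}.$$

Choose $\delta_1\in(\pi/2-\varphi,\delta)$. For small $\epsilon$, concavity of the arctangent gives $\arg Z\ge\min\{2C_0\nu,\delta_1\}$. Therefore

$$-\delta\le\vartheta-\arg Z\le\pi/2-c\nu.$$

Since $\Pi Y=1/\Lambda$, we conclude that $\operatorname{Re}(\Pi Y/Z)\ge c\omega\nu=c|H_1|^2$. ∎

### B.2 Proof of Lemma 7

Drop the index $i$ and extend each signal to $t<0$ by its equilibrium value. Define

$$(K_au)(t)=\int_0^\infty ae^{-at'}u(t-t')\,dt',$$

and let $K_0u$ be the equilibrium value. Then $H_au=u-K_au$ and $\frac d{dt}K_au=aH_au$.

For the first inequality, write $f=\nabla\Phi(x)$, where $\Phi$ is convex and $\Phi(0)=0$. Put $h=f^Tx-\Phi(x)$. For all $t,t'$,

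$$\Phi(x(t))+h(t')\ge f(t')^Tx(t),$$

with equality at $t=t'$. Averaging in both variables shows that

$$U:=K_ah+K_b\Phi-(K_af)^TK_bx\ge0,\qquad U(0)=0.$$

Averaging in one variable gives $H_ah\le(H_af)^Tx$ and $H_b\Phi\le f^TH_bx$. Thus

$$\dot U=a\big(H_ah-(H_af)^TK_bx\big)+b\big(H_b\Phi-(K_af)^TH_bx\big)\le(a+b)(H_af)^TH_bx.$$

Integration proves the first inequality.

For the second, put $g=\eta^Tx-\lambda G(\theta)$. Convexity and $\lambda\ge0$ give

$$\lambda(t')G(\theta(t))+g(t')\ge\eta(t')^Tx(t),$$

with equality at $t=t'$. Taking $t<0$ shows that $g\ge0$. Complementary slackness gives $g=0$ at negative times. Averaging in $t'$ yields

$$(H_a\eta)^Tx\ge(H_a\lambda)G(\theta)+H_ag,\qquad\int_0^TH_ag\,dt=\frac{(K_ag)(T)}a\ge0.$$

It remains to bound the contribution of each $\tau_k$ to $(H_a\lambda)G(\theta)$. Almost everywhere,

$$\hat b_kG(\theta)=\dot\tau_k+\hat a_k\tau_k-\chi_k,\qquad\chi_k\ge0,\quad\chi_k\tau_k=0.$$

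For $v=H_a\tau_k$ we have

$$v\dot\tau_k=v\dot v+av^2,\qquad v\tau_k=v^2+\frac1{2a}\frac d{dt}(K_a\tau_k)^2,\qquad-v\chi_k=\chi_kK_a\tau_k\ge0.$$

Also $v(0)=\tilde\tau_k(0)$, and $(K_a\tau_k)(0)=0$ whenever $\hat a_k>0$. Hence

$$\int_0^TvG(\theta)\,dt\ge-\frac{\tilde\tau_k(0)^2}{2\hat b_k}.$$

Summing over $k$ and using $H_a\eta=H_a\tilde\eta$ completes the proof. ∎

### B.3 Proof of Lemma 8

Put $w=|u|^{2r-2}$, $w'=|v|^{2r-2}$ and $D=wu-w'v$. Define $\delta'\in(\delta,\pi/2)$ by $\cos\delta'=1-1/r$, and let $S'=(\tan\delta'/\tan\delta)S$. Skew-adjointness gives

$$\begin{aligned}((I+S')(u-v),D)&=|u|^{2r}+|v|^{2r}-\big(u,(w+w')v+(w-w')S'v\big)\\&\ge|u|^{2r}+|v|^{2r}-|u||v|\sqrt{(w+w')^2+(w-w')^2\tan^2\delta'}.\end{aligned}$$

The last expression is nonnegative. This is clear if $u$ or $v$ vanishes. Otherwise, scale so that $|u|=e^{t/2}$ and $|v|=e^{-t/2}$. The claim becomes

$$|\sinh((r-1)t)|\le(1-1/r)|\sinh(rt)|,$$

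which follows from convexity of $\sinh$ on $[0,\infty)$.

Since $I+S$ is a strict convex combination of $I$ and $I+S'$,

$$((I+S)(u-v),D)\ge c(u-v,D)\ge\tfrac c2(w+w')|u-v|^2.$$

The last step uses $2(u-v,D)=(w+w')|u-v|^2+(w-w')(|u|^2-|v|^2)$. Finally, the mean value theorem gives

$$|D|\le(2r-1)(w+w')|u-v|,\qquad(|u|^r-|v|^r)^2\le r^2(w+w')|u-v|^2.$$

Young's inequality applied to $((I+S)z,D)$ finishes the proof. ∎

## Appendix C. Proof of Proposition 2

It suffices to take $n=1$, with the origin as saddle point.

**Step 1: The growth rate.** By continuity, there is a point $s$ with $\operatorname{Re}s>0$ at which

$$Q:=1/\Lambda(s)=-|Q|e^{-\mathrm i\varphi'},\qquad0<\varphi'<\pi/2,\qquad1-\sin\varphi'>\beta.$$

For positive integers $u>v$, let $\varrho$ be the largest modulus of a root of

$$uz^2-(u+v+Q)z+v=0.\tag{11}$$

The roots are $\sqrt{v/u}\,e^{\pm w}$, where

$$4\sqrt{uv}\,\sinh^2(w/2)=(\sqrt u-\sqrt v)^2+Q.$$

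Choose $A>0$ with $A^2=|Q|/(2\cos\varphi')$, so that $1+Q/A^2=-e^{-2\mathrm i\varphi'}$. Take $u=\lceil(\sqrt v+A)^2\rceil$ and let $v\to\infty$. Then $\sqrt v\log(u/v)\to2A$, and $w$ can be chosen so that $\sqrt v\,w\to\mathrm iAe^{-\mathrm i\varphi'}$. Therefore

$$\frac{-2\log\varrho}{\log(u/v)}\longrightarrow1-\sin\varphi'.$$

Fix $u,v$ and $\beta'>\beta$ with $\varrho^2<(u/v)^{-\beta'}$.

**Step 2: The graph.** Let $h$ be a large integer, fixed in Step 3, and put $D=\lceil(u/v)^h\rceil$. Use layers $0,\dots,K$, where $K=P(h+1)$, with sizes

$$n_{l(h+1)+k}=D^lv^{h-k}u^k,\qquad0\le k\le h.$$

For $k<h$, join layer $l(h+1)+k$ to the next by disjoint complete bipartite graphs with sides of sizes $v$ and $u$. Call these steps *regular*. For $k=h$, use $D^l$ disjoint complete bipartite graphs with sides of sizes $u^h$ and $Dv^h$.

On the last layer, place a 4-regular graph whose Laplacian gap exceeds an absolute positive constant. Such graphs exist for all sufficiently large sizes [15].

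The layer sizes are nondecreasing. With $u,v,h$ fixed and $P\to\infty$, the degrees are bounded and $cD^P\le N\le CD^P$.

To bound $\gamma$, take a function $f$ on the nodes. Let $f_k$ be its restriction to layer $k$, and let $g_k$ be the norm of its differences across the edges to layer $k+1$. Averaging over forward neighbors gives

$$|f_k|\le\sqrt{n_k/n_{k+1}}\,|f_{k+1}|+g_k.$$

The ratio $n_k/n_{k'}$ decays geometrically in $k'-k$. Iteration and Young's convolution inequality give $|f|\le C(|f_K|+|\mathcal A^Tf|)$. After subtracting from $f$ its mean on the last layer, we also have $|f_K|\le C|\mathcal A^Tf|$. Thus the graph is connected and $\gamma\ge c$.

**Step 3: The response.** Set $\xi_{i1}(0)=\sqrt{2b_1}$ on the last layer, and set all other states to zero. Then $\max_iE_i=1$. Equation (6) holds with $e^0=0$, even if $\check d=0$. At our fixed $s$ it reads

$$(Q+\mathcal L)x=Qx^0.$$

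The right side vanishes off the last layer. On that layer it is a nonzero constant independent of $P$.

Since $Q$ is not real, the solution is unique. The Laplacian preserves functions that are constant on layers, so the solution has a common value $z_k$ on layer $k$. Let $u_k,v_k$ be the forward and backward degrees there, and put $p_k=v_k(z_k-z_{k-1})$, with $p_0=0$. For $k<K$,

$$\begin{pmatrix}z_{k+1}\\p_{k+1}\end{pmatrix}=\begin{pmatrix}1+Q/u_k&1/u_k\\Qn_k/n_{k+1}&n_k/n_{k+1}\end{pmatrix}\begin{pmatrix}z_k\\p_k\end{pmatrix}.$$

All regular steps have the same matrix, whose eigenvalues are the roots of (11). The remaining matrices are bounded independently of $h$. The product over one period therefore has norm at most $C_1h\varrho^h$, with $C_1$ independent of $h$. Fix $h$ so large that this is at most $D^{-\beta'/2}$.

The equation on the last layer says that $Qz_K+p_K$ equals the nonzero constant above. Hence

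$$|z_0|^2\ge cD^{P\beta'}\ge c'N^{\beta'}.$$

**Step 4: The cost.** Let $o$ lie in layer $0$, so that $E_o=0$. The total storage is nonincreasing, so $|x_o(t)|\le C\sqrt N$. Splitting the Laplace integral at $T=(\log N)/\operatorname{Re}s$ gives

$$|z_0|\le C\Big(\int_0^T|x_o|^2dt\Big)^{1/2}+CN^{-1/2}.$$

Thus $J_o(T)\ge cN^{\beta'}\ge N^\beta$ for large $P$. If $r(1-\sin\varphi)>1$, choosing $\beta>1/r$ contradicts (5). ∎

## Appendix D. Proof of Propositions 4 and 5

### D.1 Proof of Proposition 4

Use the notation of Appendix A with $\sigma=1/(1+T)$; the case $r=1$ follows directly by summing (3). By (3), the quantity to be bounded is at most $E_i+C\|x_i\|\|\tilde\psi_i\|$. On $\operatorname{Re}s=\sigma$ we have $|\check M|\le C/\sigma$, so

$$\|\tilde\psi_i\|\le C\Delta\sigma^{-1}\max_p(X_p+E_p)^{1/2}.$$

Now apply (9). ∎

### D.2 Proof of Proposition 5

Put $R=\sqrt{N-1}$. For $\epsilon>0$, take

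$$G_o(\theta)=-\theta-\epsilon,\qquad G_i(\theta)=\theta/R\quad(i\ne o).$$

Slater's condition holds, and the origin is a saddle point. Set $\tau_{i1}(0)=\sqrt{2\hat b_1}$ for $i\ne o$, and set all other states to zero.

Let $g_o=-R$ and $g_i=1/R$ for $i\ne o$. Then $\sum_ig_i=0$ and $|g|^2=N$. Hence there is a vector $p$ with $\mathcal Lp=g$ and $|p|\le\sqrt N/\gamma$. Writing $\zeta_{\cdot1}=(\zeta_{j1})_j$, define

$$I=\frac1{\hat b_1}\Big(\sum_{i\ne o}\tau_{i1}+R\tau_{o1}\Big)-\frac1{\check b_1}p^T\mathcal A\zeta_{\cdot1}.$$

Projection can only increase $\dot\tau_{i1}$, so

$$\dot I\ge g^T\theta-\epsilon R-p^T\mathcal L\theta=-\epsilon R,\qquad I(0)=R^2\sqrt{2/\hat b_1}.$$

Let $T=I(0)/(\epsilon R)$, and let a bar denote the average over $[0,T]$. Then $\bar I\ge I(0)/2$.

Now let $\epsilon\to0$ with the graph fixed, so that $T\to\infty$. By (4), $\theta$ and the states $\zeta_{jk}$ with $k\ge2$ are bounded in $L^2(0,\infty)$ uniformly in $\epsilon$. Their averages therefore tend to zero. The states are uniformly bounded, so also $\bar\phi_i=\xi_{i1}(T)/(b_1T)\to0$. Consequently

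$$\bar\eta+\mathcal A\bar\zeta_{\cdot1}=o(1).$$

Summing over the nodes gives $\sum_{i\ne o}\bar\lambda_i=R\bar\lambda_o+o(1)$, and hence $\|\bar\eta\|_1=2\bar\lambda_o+o(1)$. Since $\tau_{i1}\le\lambda_i$,

$$\frac{I(0)}2\le\bar I\le2\bar\lambda_o\Big(\frac R{\hat b_1}+\frac{\sqrt N}{\gamma\check b_1}\Big)+o(1).$$

By (2), $\hat J_o(\infty)\ge\epsilon T\bar\lambda_o=I(0)\bar\lambda_o/R$. Using $\sqrt N\le\sqrt2R$, we conclude that

$$\liminf_{\epsilon\to0}\hat J_o(\infty)\ge\frac{N-1}{2+2\sqrt2\,\hat b_1/(\gamma\check b_1)}.$$

As $2\sqrt2<3$, every sufficiently small $\epsilon$ gives the claim. ∎
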